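\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\rm Ber}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathbf e}

\title{\Large\bfseries Separating Starvation from Delay: Sharp Recovery-Time
Laws for Error-Penalized Group-Relative RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Penalizing wrong answers can teach a weak reasoner to stop attempting, which
removes the data it needs to improve. Chen and Li found the exact boundary of
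this starvation effect for a deterministic flow with a one-parameter solver.
Training takes finite steps on sampled groups, however, and the flow stops
describing it once attempts become rare. We analyze the sampled algorithm, with
any group size, a general smooth solver, and a clipped step for the attempt
logit. As the learning rate $\eta$ tends to zero, the starvation region splits
into three phases. Recovery takes order $\eta^{-2}$ groups in the first, order
$\eta^{-1-1/\alpha}\log^{-1/\alpha}(1/\eta)$ in the second, and
$\exp\{(\Gamma+o(1))/\eta\}$ in the third. The phase boundaries and the
constants $\alpha$ and $\Gamma$ are explicit. On the original boundary, where the
flow starves, half of the sampled runs recover in order $\eta^{-5/4}$ groups,
with an explicit limit law. For Chen and Li's solver, recovery is almost sure at
every learning rate, and a sharpened Kullback--Leibler inequality is necessary
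and sufficient for exponential delay with probability tending to one.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) can discourage confident mistakes by paying $1$ for a
right answer, $-\lambda$ for a wrong one, and $0$ for no answer. A model with
success probability $q$ below $q_c=\lambda/(1+\lambda)$ then gains by lowering its
attempt probability $a$. Only attempts improve $q$, so caution can arrive before
competence does.

Chen and Li~\cite[Theorem~1]{chenli} solved this competition for the flow
\begin{equation}
 \dot a=a(1-a)\{(1+\lambda)q-\lambda\},\qquad
 \dot q=\kappa(1+\lambda)aq(1-q).
 \label{eq:cl-flow}
\end{equation}
Writing $\KL$ for Bernoulli Kullback--Leibler (KL) divergence, they showed that
attempts die out exactly when
\begin{equation}
 q_0<q_c\quad\text{and}\quad \KL(q_c\Vert q_0)\ge-\kappa\log(1-a_0),
 \label{eq:cl-boundary}
\end{equation}
and that $(a,q)\to(1,1)$ otherwise. Their theorem concerns exact gradients,
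infinitesimal steps, and a solver described by one number.

These idealizations matter most in the starvation region. A sampled algorithm
with learning rate $\eta$ follows the flow only while $a$ is much larger than
$\eta$, and every starving trajectory of the flow leaves that range. Afterwards,
training consists of isolated attempts separated by long waits. The flow cannot
say whether such a run recovers, or at what cost.

\textbf{We determine the recovery time of the sampled algorithm.} It uses
Dr.\ GRPO advantages~\cite{liu} and restricts each change of the attempt logit to
an interval $[-c_-,c_+]$. The clip disappears in the flow limit. For rare
attempts, however, it creates a second break-even precision
$q_*=c_-/(c_++c_-)$. The fate of a run depends on how $q_*$ compares with the
quality $q_\infty$ at which the flow stalls (Table~\ref{tab:phases}).

\begin{table}[h]
\centering\small
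\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Initial state & Flow & Sampled groups until recovery\\
\midrule
$m>0$ & recovers & $(t_p+o(1))/\eta$\\
$m=0$ & starves & order $\eta^{-5/4}$, with limiting probability $1/2$\\
$m<0$, $q_\infty>q_*$, $\alpha>1$ & starves & order $\eta^{-2}$\\
$m<0$, $q_\infty>q_*$, $\alpha<1$ & starves & order $\eta^{-1-1/\alpha}\log^{-1/\alpha}(1/\eta)$\\
$m<0$, $q_\infty<q_*$ & starves & $\exp\{(\Gamma+o(1))/\eta\}$\\
\bottomrule
\end{tabular}
\caption{\textbf{The flow gives one verdict to runs with very different costs.}
The margin $m$ generalizes the slack in \eqref{eq:cl-boundary}.
Section~\ref{sec:theory} defines all constants.}
\label{tab:phases}
\end{table}

Our contributions are as follows.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{An exact boundary for general solvers.} The dichotomy of Chen and
Li extends to smooth solvers of any dimension, trained on many prompts
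(Theorem~\ref{thm:flow}).
\item \textbf{A phase diagram for sampled training.} Our main result gives
matching upper and lower bounds on recovery time in each phase
(Theorem~\ref{thm:main}). A limit law covers the original boundary
(Theorem~\ref{thm:critical}).
\item \textbf{A sharp criterion for exponential delay.} We obtain the
counterpart of \eqref{eq:cl-boundary} for sampled training, and the exact clip
ratio that removes exponential delay (Corollaries~\ref{cor:kl}
and~\ref{cor:clip}).
\end{itemize}

\section{Problem Formulation}

A policy consists of a gate, which decides whether to attempt, and a solver,
which produces the response.

\paragraph{Gate and solver.}
Prompts $x$ follow a fixed law with finite support. Each prompt has finitely many
responses, labeled right ($R$) or wrong ($W$), and both labels occur somewhere.
The solver $\pi_\theta(y\mid x)$ is positive and twice continuously
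differentiable in $\theta\in\R^d$. This includes autoregressive softmax networks
with smooth activations and a token cap. Its success probability, averaged over
prompts, is $q(\theta)\in(0,1)$. The gate is a separate logit
$u=\log\{a/(1-a)\}$ shared by all prompts. A rollout attempts with probability
$a$ and otherwise has outcome $U$. The rewards of $R,W,U$ are $1,-\lambda,0$, so
an attempt has mean reward $\mu(q)=(1+\lambda)(q-q_c)$.

\paragraph{Sampled updates.}
Each update draws one prompt and $G\ge2$ independent rollouts. Let $I_g$
indicate an attempt, and let $A_g=r_g-G^{-1}\sum_jr_j$ be the centered reward.
Given $c_\pm\in(0,\infty)$ and a $C^1$ symmetric positive semidefinite
preconditioner $B(\theta)$, the update is
\begin{equation}
\begin{aligned}
 u^+&=u+\operatorname{clip}_{[-c_-,c_+]}(\eta\xi/a),
 &\xi&=\frac1{G-1}\sum_gA_g\frac{I_g-a}{1-a},\\
 \theta^+&=\theta+\eta\zeta,
 &\zeta&=\frac{B(\theta)}{G-1}\sum_{g:I_g=1}A_g\nabla\log\pi_\theta(y_g\mid x).
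\end{aligned}
\label{eq:update}
\end{equation}
The gate thus takes a clipped stochastic step in the Bernoulli mirror geometry of
\cite{chenli}. In terms of the outcome counts of the group,
\begin{equation}
 \xi=\frac{N_U(N_R-\lambda N_W)}{G(G-1)(1-a)}.
 \label{eq:xi}
\end{equation}
Given the prompt, $\xi$ and $\zeta$ are unbiased sample covariances. Hence
$\E\xi=a\mu(q)$ and $\E\zeta=aF(\theta)$, where $F=(1+\lambda)B\nabla q$. When
$a$ lies in a compact subset of $(0,1)$ and $\eta$ is small, the clip is
inactive. For all $G$ and $c_\pm$, the mean flow is therefore
\begin{equation}
 \dot a=a(1-a)\mu(q(\theta)),\qquad \dot\theta=aF(\theta).
 \label{eq:flow}
\end{equation}
The \emph{Bernoulli solver} has one prompt, two responses,
$\theta=\log\{q/(1-q)\}$, and $B=\kappa/\{q(1-q)\}$ with $\kappa>0$. For this
solver, \eqref{eq:flow} is exactly \eqref{eq:cl-flow}.

\paragraph{Learning curve and recovery target.}
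Fix $a_0\in(0,1)$ and $\theta_0$, and put $q_0=q(\theta_0)$. Let $\vartheta$ solve
$\vartheta'=F(\vartheta)$ with $\vartheta(0)=\theta_0$. The nondecreasing function
$Q(s)=q(\vartheta(s))$ is the \emph{learning curve} of a solver that always
attempts. We assume throughout that $\vartheta$ exists on $[0,\infty)$ and that
\begin{equation}
 Q(\infty)>\max\{q_0,q_c,q_*\},\qquad q_*=\frac{c_-}{c_++c_-}.
 \label{eq:learnable}
\end{equation}
The Bernoulli solver always satisfies this, with $Q(\infty)=1$. Fix a target $p$
with $\max\{q_0,q_c\}<p<Q(\infty)$. The \emph{recovery time} $T$ is the number of
sampled groups until the correct-submission probability $aq$ first reaches $p$.
Limits are taken as $\eta\to0$ with everything else fixed. We write
$T\asymp_P f(\eta)$ when both $T/f$ and $f/T$ are bounded in probability.

\section{Recovery from Starvation: Theory}
\label{sec:theory}

\subsection{Why the learning curve determines the flow boundary}

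Along the flow, $w=-\log(1-a)$ satisfies $\dot w=a\mu(q)$. It acts as a reserve
that gains or loses the expected reward. As a function of the exposure
$s=\int a\,dt$, the reserve and its minimum are
\begin{equation}
 V(s)=-\log(1-a_0)+\int_0^s\mu(Q(t))\,dt,\qquad m=\min_{s\ge0}V(s).
 \label{eq:reserve}
\end{equation}
When $m\le0$, let $s_\infty$ be the first zero of $V$ and put
$q_\infty=Q(s_\infty)$.

\begin{theorem}[Flow boundary for a general solver]
\label{thm:flow}
Let $\lambda\ge0$. If $m>0$, the flow \eqref{eq:flow} satisfies
$(a,q)\to(1,Q(\infty))$. If $m\le0$, it satisfies $(a,q)\to(0,q_\infty)$, with
$\int_0^\infty a\,dt=s_\infty$ and $\int_0^\infty aq\,dt=\int_0^{s_\infty}Q$.
In the latter case $q_\infty\le q_c$, with equality exactly when $m=0$.
For the Bernoulli solver, $m\le0$ is equivalent to \eqref{eq:cl-boundary}.
\end{theorem}
\emph{Proof.} Appendix~\ref{app:flow} reduces the flow to a scalar equation.

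\subsection{Why sampling splits the starvation region}

From now on, $\lambda>0$. When $a\ll\eta$, almost every group with an attempt has
exactly one, and its gate step is clipped. Counted in attempts, $u$ is then close
to a random walk with steps $c_+$ and $-c_-$. Its drift and Laplace transform are
\[
 \nu(q)=(c_++c_-)(q-q_*),\qquad
 \phi(q,\beta)=qe^{-\beta c_+}+(1-q)e^{\beta c_-}.
\]
Suppose $m\le0$. If $q_\infty>q_*$, let $\alpha$ be the unique positive root of
$\phi(q_\infty,\alpha)=1$. In all cases, define
\begin{equation}
 \Gamma=G(c_++c_-)\int_{s_\infty}^\infty\{q_*-Q(s)\}_+\,ds.
 \label{eq:gamma}
\end{equation}
This constant is finite, and it is positive exactly when $q_\infty<q_*$.

\begin{theorem}[Recovery-time phase diagram]
\label{thm:main}
The sampled algorithm \eqref{eq:update} has the following behavior.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $m>0$, then $\eta T\to t_p$ in probability, where $t_p$ is the first
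time the flow has $aq=p$.
\item If $m<0$ and $q_\infty>q_*$, then
\[
 T\asymp_P
 \begin{cases}
 \eta^{-2},&\alpha>1,\\
 \eta^{-2}\log\log(1/\eta),&\alpha=1,\\
 \eta^{-1-1/\alpha}\{\log(1/\eta)\}^{-1/\alpha},&\alpha<1.
 \end{cases}
\]
\item If $m<0$ and $q_\infty\le q_*$, then $\eta\log T\to\Gamma$ in probability.
\end{enumerate}
\end{theorem}
\emph{Proof.} Appendix~\ref{app:tools} develops the common estimates.
Appendices~\ref{app:exp} and~\ref{app:poly} prove the three parts.

In (ii), the reward pushes the gate down when $a\gg\eta$, and the clip pushes it
up when $a\ll\eta$. The attempt probability hovers near $\eta$ while the solver
collects the order $1/\eta$ attempts it needs. If $\alpha<1$, the deepest dips of
the gate dominate the total wait. In (iii) with $q_\infty<q_*$, both forces point
down. The gate sinks until the solver reaches $q_*$, when its logit is about
$-\Gamma/\eta$.

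\subsection{What happens on the boundary?}

At $m=0$, the reserve touches zero tangentially. Sampling perturbs it by order
$\sqrt\eta$, and the sign of this perturbation decides the run.

\begin{theorem}[Limit law on the flow boundary]
\label{thm:critical}
Let $m=0$ and $v=(1+\lambda)Q'(s_\infty)/2$. Let $\varsigma>0$ be given by
\eqref{eq:variance}, and let $\mathcal N$ be standard normal. In distribution on
$[0,\infty]^2$,
\[
 \bigl(\eta^{5/4}T,\ \eta\log T\bigr)\ \Longrightarrow\
 \begin{cases}
 \bigl(\pi/\sqrt{v\varsigma\mathcal N},\ 0\bigr),&\mathcal N>0,\\
 (\infty,\ \Gamma),&\mathcal N<0.
 \end{cases}
\]
\end{theorem}
\emph{Proof.} Appendix~\ref{app:critical} proves a central limit theorem for the
reserve and follows both branches.

When $q_*>q_c$, the same initial state therefore gives polynomial or exponential
delay, each with limiting probability one half.

\section{Consequences}

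\subsection{Q1: What replaces the KL criterion?}

In the model of Chen and Li, permanent starvation does not survive sampling.

\begin{proposition}[Recovery at every learning rate]
\label{prop:as}
For the Bernoulli solver and every $\eta>0$, the iterates \eqref{eq:update}
satisfy $(a,q)\to(1,1)$ almost surely from every interior initial state.
\end{proposition}
\emph{Proof.} Appendix~\ref{app:consequences} shows that the gate takes only
finitely many downward steps.

This is consistent with their theorem, since the limits of small steps and long
training need not commute. The dichotomy reappears in the cost of recovery.

\begin{corollary}[Exact boundary of exponential delay]
\label{cor:kl}
For the Bernoulli solver, put $\bar q=\min\{q_c,q_*\}$. Then $\eta\log T$
converges in probability to a positive constant if and only if
\begin{equation}
 q_0<\bar q\quad\text{and}\quad
 \KL(q_c\Vert q_0)-\KL(q_c\Vert\bar q)>-\kappa\log(1-a_0).
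 \label{eq:new-boundary}
\end{equation}
The constant is
$\Gamma=G(c_++c_-)\KL(q_*\Vert q_\infty)/\{\kappa(1+\lambda)\}$.
\end{corollary}
\emph{Proof.} Appendix~\ref{app:consequences} evaluates $V$ and $\Gamma$.

If $\lambda c_+\le c_-$, then \eqref{eq:new-boundary} is the strict form of
\eqref{eq:cl-boundary}, and the original curve separates order $1/\eta$ from
exponential delay. If $\lambda c_+>c_-$, the exponential region is strictly
smaller, and a band of polynomial delay lies between the two curves.

\subsection{Q2: Which clips remove exponential delay?}

\begin{corollary}[Sharp clip ratio]
\label{cor:clip}
For a general solver with $q_0<q_c$, we have $\eta\log T\to0$ in probability for
every $a_0$ if and only if $c_+/c_-\ge(1-q_0)/q_0$. If $\phi(q_0,1)\le1$, then
$T\asymp_P\eta^{-2}$ whenever $m<0$.
\end{corollary}
\emph{Proof.} Appendix~\ref{app:consequences} compares $q_\infty$ with $q_0$.

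Consider the starving example in \cite{chenli}, where $\lambda=1$, $\kappa=0.5$,
$(a_0,q_0)=(0.25,0.2)$, and $q_\infty\approx0.3085$. Take $G=8$ and $c_-=0.2$.
With $c_+=0.2$, the delay is exponential with $\Gamma\approx0.25$. With
$c_+=0.6$, it is polynomial with exponent $1+1/\alpha\approx2.3$. With $c_+=1$,
it has order $\eta^{-2}$. All three algorithms have the same limiting flow.

\section{Related Work}

\paragraph{Abstention collapse.}
The closest result is Theorem~1 of Chen and Li~\cite{chenli}, from which we take
the attempt--solver model and the gate geometry. KL invariants of this kind are
familiar from replicator dynamics~\cite{hofbauer}, where they have been used to
compute basins of attraction~\cite{panageas}. Bottman and
Oblomkov~\cite{bottman} study the same race experimentally. They fit a noisy
model in which quality improves in proportion to the attempt rate, and use it to
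predict the chance of recovery. Theorem~\ref{thm:flow} is an elementary
consequence of that exposure principle. Our main additions are
Theorems~\ref{thm:main} and~\ref{thm:critical}.

\paragraph{Effective penalties for rare attempts.}
Che et al.~\cite{che} prove a collapse law for KL-anchored gradient flow and
describe the resulting plateau as metastable. They also show that
standard-deviation normalization moves the break-even precision to $1/2$ when
answers are rare, and that opposing drifts can then hold the answer rate at an
intermediate level. The idea of a second threshold for rare attempts is theirs;
$q_*$ is its analogue for clipping. Their analysis concerns expected drifts. We
are not aware of earlier recovery-time laws for the sampled process with a
solver that learns.

\paragraph{Sampled and mean dynamics.}
Sampling can change the limit of policy-gradient methods~\cite{chung,mei}.
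He et al.~\cite{he} show that it can lose solvable prompts under binary rewards
through interference between prompts, and they find a power-law recovery tail in
a critical example. Here sampling rescues a trajectory that the mean flow loses.

\paragraph{Probabilistic tools.}
We use fluid approximation~\cite{kurtz} and Lyapunov drift
arguments~\cite{menshikov}. The root $\alpha$ is the classical
Cram\'er--Lundberg exponent, which governs extreme excursions of random walks and
tails of random recursions~\cite{iglehart,kesten}. Our walk has state-dependent
steps and an improving success probability, so we prove the needed excursion
estimates directly.

\section{Discussion and Limitations}

\paragraph{Where the cost appears.}
In every phase, recovery needs only $O_P(1/\eta)$ groups that contain an attempt
(Lemma~\ref{lem:end}). The additional delay is spent on groups with no attempt.
Discarding such groups, as dynamic sampling does~\cite{yu}, hides the delay from
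the update count but leaves the number of rollouts unchanged.

\paragraph{Model scope.}
The gate is one logit, and it shares no parameters with the solver. The clip is a
hard bound on its step. This resembles the asymmetric ratio range of
DAPO~\cite{yu}, but it is not the clipped surrogate objective, and we do not
analyze AdamW. The laws inside the starvation region depend on this choice of
update. We report no language-model experiments.

\paragraph{Unresolved cases.}
For $m<0$ and $q_\infty=q_*$, we prove that the delay is subexponential but do not
find its order. The same holds for the slow branch of
Theorem~\ref{thm:critical} when $q_*\le q_c$.

\appendix
\numberwithin{equation}{section}
\section{Complete proofs}

Positive constants $c,C$ may change between lines and never depend on $\eta$.
We put $\ell=\log(1/\eta)$ and write ``whp'' for ``with probability tending to
one.'' Asymptotic estimates are asserted for all sufficiently small $\eta$.

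\subsection{Proof of Theorem~\ref{thm:flow}}
\label{app:flow}

The derivative $Q'=(1+\lambda)\nabla q^\top B\nabla q$ vanishes only where $F=0$.
Since $F$ is $C^1$ and $\vartheta$ is nonconstant, uniqueness prevents $\vartheta$
from reaching such a point. Thus $Q'>0$. By \eqref{eq:learnable}, $V$ is strictly
convex and tends to infinity.

Let $\dot s=1-e^{-V(s)}$ with $s(0)=0$. Differentiation shows that
$a=1-e^{-V(s)}$ and $\theta=\vartheta(s)$ solve \eqref{eq:flow}. The scalar
solution increases to the first zero of $V$ if there is one, and to infinity
otherwise. This gives the limits, and $ds=a\,dt$ gives the integrals. At the first
zero, $\mu(q_\infty)=V'(s_\infty)\le0$. By strict convexity, equality holds exactly
when $m=0$.

For the Bernoulli solver, $\vartheta'=\kappa(1+\lambda)$ and
$\partial_\theta\KL(y\Vert q(\theta))=q-y$. Therefore
\begin{equation}
 \int_s^{s'}\{Q(t)-y\}\,dt
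 =\frac{\KL(y\Vert Q(s'))-\KL(y\Vert Q(s))}{\kappa(1+\lambda)}.
 \label{eq:kl-integral}
\end{equation}
If $q_0\ge q_c$, then $m=V(0)>0$. Otherwise the minimum is attained where
$Q=q_c$, and $m=-\log(1-a_0)-\KL(q_c\Vert q_0)/\kappa$. \qed

\subsection{The chain of active groups}
\label{app:tools}

\paragraph{Step 1: separate learning from waiting.}
Call a group \emph{active} if it contains an attempt. This has probability
$b(a)=1-(1-a)^G\in[a,Ga]$, and other groups change nothing. Index the state by the
number $k$ of active groups so far. Let $\E_k$ and $\Pr_k$ condition on the
contents of the first $k$ active groups. The \emph{drift} of a process $Y$ is
$\E_k\Delta Y_k$, where $\Delta Y_k=Y_{k+1}-Y_k$. Put
\[
 h_k=\frac{a_k}{b(a_k)}\in[1/G,1],\qquad s_k=\eta\sum_{i<k}h_i.
\]
The next active group has $\E_k\xi_k=h_k\mu(q_k)$ and
$\E_k\zeta_k=h_kF(\theta_k)$. Write $\bar\xi_k,\bar\zeta_k$ for the centered
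variables, and define
\[
 K=\min\{k:a_kq_k\ge p\}\ge1,\qquad
 H=\sum_{k<K}\frac1{b(a_k)}=\frac1\eta\sum_{k<K}\frac{\Delta s_k}{a_k}.
\]

\begin{lemma}[Waiting time]
\label{lem:clock}
Condition on the whole active chain, with $K<\infty$. For $t\ge1$, we have
$\Pr(T/H\notin[1/t,t])\le4/t$. Also $\E T=H$ and
$\Var(T/H)\le H^{-1}\max_{k<K}b(a_k)^{-1}$.
\end{lemma}
\begin{proof}
Conditionally, $T$ is a sum of independent geometric variables with means
$1/b(a_k)$. This gives the mean, the variance bound, and $\Pr(T>tH)\le1/t$.
A geometric variable with mean $1/b$ has Laplace transform
$\{1+(e^y-1)/b\}^{-1}\le(1+y/b)^{-1}$. Hence $\E e^{-yT}\le(1+yH)^{-1}$.
Taking $y=t/H$ gives $\Pr(T<H/t)\le e/t$.
\end{proof}

\paragraph{Step 2: track the solver.}
Let $N=\lceil L/\eta\rceil$, with $L$ to be fixed in Lemma~\ref{lem:end}. By Doob's
inequality, a martingale started at zero with at most $N$ bounded increments has
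maximum modulus $O_P(\eta^{-1/2})$. We use this fact repeatedly.

\begin{lemma}[Solver tracking]
\label{lem:solver}
The error $\err_k=\theta_k-\vartheta(s_k)$ satisfies
$\max_{k\le N}|\err_k|=O_P(\sqrt\eta)$.
\end{lemma}
\begin{proof}
Stop when $|\err_k|>1$. Until then $\theta_k$ lies in a fixed compact set, on which
$F$ is Lipschitz and $\zeta$ is bounded uniformly in $a$. We have
\[
 \Delta\err_k=\eta\bar\zeta_k
 +\eta h_k\{F(\theta_k)-F(\vartheta(s_k))\}+O(\eta^2).
\]
The martingale bound and the discrete Gronwall inequality give the claim for the
stopped process. The stop therefore does not occur, whp.
\end{proof}

\paragraph{Step 3: use one coordinate for both gate regimes.}
Set
\[
 w_k=-\log(1-a_k),\qquad X_k=w_k/\eta,\qquad
 Z_k=\begin{cases}\log X_k,&X_k\le1,\\ X_k-1,&X_k\ge1.\end{cases}
\]
Choose $S$ with $Q(S)>\max\{p,q_*\}$. Then choose $\bar w>w_0+S+1$ with
$(1-e^{-\bar w})Q(S)>p$. Let $\sigma$ be the first $k$ at which $k=N$,
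$w_k\ge\bar w$, or $|\err_k|>\eta^{1/3}$. \emph{All one-step estimates below concern
$k<\sigma$, and all martingales are stopped at $\sigma$.} For such $k$,
\begin{equation}
 q_k=Q(s_k)+O(\eta^{1/3}),\qquad cw_k\le a_k\le w_k,\qquad
 \frac{c}{\eta X_k}\le\frac1{b(a_k)}\le\frac{C}{\eta X_k}.
 \label{eq:basic}
\end{equation}

\begin{lemma}[Gate steps]
\label{lem:steps}
There are constants $\Lambda$ and $z_0\in\mathbb N$ with the following properties.
No constant in this lemma depends on $L$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|\Delta Z_k|$, $|\Delta X_k|$, and $|\Delta u_k|$ are at most $\Lambda$.
\item If $Z_k\ge z_0$, the clip is inactive, $\Delta Z_k=\Delta X_k$, and
$|\Delta X_k-\xi_k|\le C/X_k$.
\item If $Z_k\le-z_0$, then $h_k=1/G+O(\eta)$, and both $Z$ and $u$ have drift
$\nu(q_k)+O(\eta)$. Uniformly for bounded $\beta$,
$\E_ke^{-\beta\Delta Z_k}=\phi(q_k,\beta)+O(\eta)$.
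\item For each $z$ there is $\delta>0$ such that $|Z_k|\le z$ implies
$\Pr_k(\Delta Z_k\ge\delta)\ge\delta$. If also $q_k\le p$, then
$\Pr_k(\Delta Z_k\le-\delta,\ \Delta u_k\le-\delta)\ge\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $1-a\ge e^{-\bar w}$, \eqref{eq:xi} gives $|\xi|\le C$, and so
$|\eta\xi/a|\le C/X$. For large $X$ this is below $\min\{1,c_+,c_-\}$.
The function $w(u)=\log(1+e^u)$ has derivative $a$. Within distance one of $u$,
its second derivative lies in $[0,ea]$. Taylor's formula gives
$|\Delta w-\eta\xi|\le C\eta^2/a$, which proves (b).

Next, $d\log w/du=a/w\le1$, so $|\Delta\log X|\le\max\{c_+,c_-\}$. This proves (a)
for bounded $X$, and (b) covers large $X$.

For bounded $X$ we have $a=O(\eta)$ and $\Delta\log X=\Delta u+O(\eta)$. An active
group then consists of a lone right attempt with probability $q+O(\eta)$, and of
a lone wrong attempt with probability $1-q+O(\eta)$. A lone attempt with reward
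$r$ has unclipped step $\eta r/\{Ga(1-a)\}$, whose modulus is at least
$\min\{1,\lambda\}/(GX)$. For $X$ below a small constant the clip is reached,
which proves (c). For $|Z|\le z$ the step is bounded away from zero. Since
$dZ/d\log X\ge1$ and $q_k\ge q_0/2$, this proves (d).
\end{proof}

\paragraph{Step 4: join the two regimes.}
We have no useful drift formula for bounded $Z$. The next lemma crosses this
region using only property (d).

\begin{lemma}[Convex test functions]
\label{lem:glue}
Fix $z,\delta,\Lambda,\bar\beta>0$. For $\beta\in[0,\bar\beta]$ there is a convex
$C^1$ function $\Phi_\beta$ with $\Phi_\beta(0)=1$ and
$c\le-\Phi_\beta'(y)\le C\max\{1,e^{-\beta y}\}$ that has the following property.
Suppose $|\Delta Y_k|\le\Lambda$, and $\Pr_k(\Delta Y_k\le-\delta)\ge\delta$ if
$|Y_k|\le z$. Then
\[
 \E_k\Delta\Phi_\beta(Y_k)\ge
 \begin{cases}
 c,&|Y_k|\le z,\\
 c\,|\E_k\Delta Y_k|,&\E_k\Delta Y_k\le0,\\
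 0,&Y_k<-z,\ \beta>0,\ \E_ke^{-\beta\Delta Y_k}\ge1.
 \end{cases}
\]
The constants are uniform in $\beta$.
\end{lemma}
\begin{proof}
Choose $\gamma\ge\bar\beta$ with $\delta e^{\gamma\delta}\ge2$. Put
$\Phi_\beta(y)=e^{-\gamma y}$ for $|y|\le z+\Lambda$. Extend it in a $C^1$ way,
affinely in $y$ on the right and affinely in $e^{-\beta y}$ on the left. For
$\beta=0$, use an extension affine in $y$ on both sides. Convexity and the
derivative bounds follow directly.

In the first case, the drift equals
$e^{-\gamma Y_k}(\E_ke^{-\gamma\Delta Y_k}-1)\ge e^{-\gamma z}$. The second case
follows from the tangent-line inequality. On $(-\infty,z+\Lambda]$, the function
$\Phi_\beta$ is convex and increasing in $e^{-\beta y}$, because $\gamma\ge\beta$.
Jensen's inequality gives the third case.
\end{proof}

\paragraph{Step 5: bound the number of active groups.}

\begin{lemma}[Termination]
\label{lem:end}
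For a sufficiently large fixed $L$, whp $K\le\sigma$ and $s_\sigma\ge S$.
\end{lemma}
\begin{proof}
Let $k_1=\lceil GS/\eta\rceil$. For $k_1\le k<\sigma$ we have
$q_k\ge Q(S)-o(1)$, which exceeds both $q_c$ and $q_*$ by a constant. By
Lemma~\ref{lem:steps}(b,c), $Z$ has drift at least $c$ outside some fixed interval
$[-z,z]$. Apply Lemma~\ref{lem:glue} to $Y=-Z$. Then $\Phi_0(-Z)$ has bounded
increments and drift at least $c$ at every such $k$.

On $\{k_1<\sigma\}$ we have $|Z_{k_1}|\le C/\eta$ and $Z_\sigma\le C/\eta$.
Since $\Phi_0(-Z)$ is increasing and Lipschitz in $Z$, it follows that
$c(\sigma-k_1)\le C/\eta+O_P(\eta^{-1/2})$. Here $c$ and $C$ do not depend on $L$.
For large $L$, therefore, $\sigma<N$ whp. By Lemma~\ref{lem:solver},
$w_\sigma\ge\bar w$ whp.

Sum Lemma~\ref{lem:steps}(b) from the last index before $\sigma$ with
$w_k\le w_0$. Since $\mu\le1$, this gives $w_\sigma\le w_0+s_\sigma+o_P(1)$.
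Thus $s_\sigma\ge S$ whp, and the choice of $\bar w$ gives
$a_\sigma q_\sigma\ge p$ whp.
\end{proof}

\paragraph{Step 6: track the reserve until it is small.}
For fixed $\eps>0$, let
$\rho_\eps=\sigma\wedge\min\{k:w_k\le\eps\sqrt\eta\}$. For $k<\rho_\eps$,
Lemma~\ref{lem:steps}(b) gives
\begin{equation}
 \Delta\{w_k-V(s_k)\}
 =\eta\bar\xi_k+\eta h_k(1+\lambda)\{q_k-Q(s_k)\}+O(\eta^2/w_k).
 \label{eq:bulk-step}
\end{equation}
Summing and using Lemma~\ref{lem:solver},
\begin{equation}
 \max_{k\le\rho_\eps}|w_k-V(s_k)|=O_P(\sqrt\eta).
 \label{eq:bulk}
\end{equation}
Write $\rho=\rho_1$. If $m>0$, then $\rho=\sigma$ whp. If $m\le0$, then
$s_\infty<S$ and $s_\rho\ge s_\infty-o_P(1)$. If $m<0$, then $V'(s_\infty)<0$, so
\begin{equation}
 \mathcal E=\{\rho<\sigma,\ |s_\rho-s_\infty|\le\eta^{1/3}\}
 \label{eq:entry}
\end{equation}
holds whp. This event is determined at time $\rho$, and on it
$0<Z_\rho\le\eta^{-1/2}$.

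\subsection{Proof of Theorem~\ref{thm:main}(i) and (iii)}
\label{app:exp}

\paragraph{Step 1: positive margin.}
Let $m>0$. The function $(1-e^{-V})Q$ is below $p$ at zero and wherever $Q\le q_c$.
Where $Q>q_c$ it increases strictly, with limit $Q(\infty)>p$. It therefore
crosses $p$ at a unique point $s^p$. By \eqref{eq:bulk} and
Lemmas~\ref{lem:solver} and~\ref{lem:end}, $s_K\to s^p$ and
\[
 \eta H\longrightarrow\int_0^{s^p}\frac{ds}{1-e^{-V(s)}}=t_p
\]
in probability. Whp, $a_k\ge c$ for all $k<K$, so Lemma~\ref{lem:clock} gives
$T/H\to1$ in probability. This proves (i).

\paragraph{Step 2: the exponential upper bound.}
Let $m\le0$. Suppose $k<\sigma$ and $Z_k\le-z_0$. Let $i>\rho$ be the first index
of the current run of states with $Z\le-z_0$. Then $Z_i\ge-z_0-\Lambda$.
Lemma~\ref{lem:steps}(c) and the martingale bound give, uniformly over these pairs,
\begin{equation}
 \eta(Z_k-Z_i)=G\int_{s_i}^{s_k}\nu(Q(s))\,ds+o_P(1).
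 \label{eq:deep}
\end{equation}
Since $s_i\ge s_\infty-o_P(1)$, the right side is at least $-\Gamma-o_P(1)$.
By \eqref{eq:basic} and Lemma~\ref{lem:end},
$H\le C\eta^{-2}\max_{k<\sigma}X_k^{-1}$ whp. Lemma~\ref{lem:clock} now yields
\begin{equation}
 0\le\eta\log T\le\Gamma+o_P(1).
 \label{eq:upper}
\end{equation}
This proves (iii) when $\Gamma=0$.

\paragraph{Step 3: a deep gate keeps sinking.}

\begin{lemma}[Exponential lower bound]
\label{lem:sink}
Let $m\le0$ and $\Gamma>0$. Let $\tau$ be a stopping time, and consider an event
determined at $\tau$ on which $\tau<\sigma$, $Z_\tau\le-\ell$, and
$s_\tau=s_\infty+o(1)$ uniformly. On this event,
$\eta\log T\ge\Gamma-o_P(1)$.
\end{lemma}
\begin{proof}
Fix $s'$ with $s_\infty<s'<Q^{-1}(q_*)$, so that $s'<S$. While $s_k\le s'$ and
$Z_k\le-z_0$, the drift of $Z$ is at most $-c$. By Azuma's inequality, the
probability that $Z$ rises above $-z_0$ during these steps is at most
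\[
 \sum_{n\ge1}\exp\{-(\ell-z_0+cn)^2/(Cn)\}=o(1).
\]
Let $k$ be the first index with $s_k>s'$. Whp $k<\sigma$, and the calculation in
\eqref{eq:deep} gives $\eta Z_k\le G\int_{s_\infty}^{s'}\nu(Q)+o_P(1)$.
Moreover $k<K$, since $q<p$ up to $\tau$ and $a\le\eta$ from $\tau$ to $k$. Hence
$H\ge e^{-Z_k}/(G\eta)$. Apply Lemma~\ref{lem:clock} and let $s'$ increase to
$Q^{-1}(q_*)$.
\end{proof}

\paragraph{Step 4: reach that depth.}
Let $m<0$ and $\Gamma>0$, and condition on the history at $\rho$ in
$\mathcal E$. For the next $n=\lceil\eta^{-3/4}\rceil$ steps,
$q_k=q_\infty+o(1)$, where $q_\infty<\min\{q_c,q_*\}$. Thus $Z$ has drift at most
$-c$ outside a fixed interval. By Lemma~\ref{lem:glue}, $\Phi_0(Z)$ has drift at
least $c$ throughout.

This process starts above $-C\eta^{-1/2}$ and is at most $C\ell$ up to the first
time $\tau$ with $Z_\tau\le-\ell$. Optional stopping gives
$\E[\tau\wedge\sigma\wedge(\rho+n)-\rho]\le C\eta^{-1/2}=o(n)$. By
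Lemma~\ref{lem:end}, $\tau<\rho+n<\sigma$ whp. Lemma~\ref{lem:sink} and
\eqref{eq:upper} complete the proof of (iii). \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
\label{app:poly}

Here $q_*<q_\infty<q_c$. By \eqref{eq:basic} and Lemmas~\ref{lem:clock}
and~\ref{lem:end}, it suffices to show
\begin{equation}
 \Sigma:=\sum_{k<K}X_k^{-1}\asymp_P
 \begin{cases}
 \eta^{-1},&\alpha>1,\\
 \eta^{-1}\log\ell,&\alpha=1,\\
 e^J,&\alpha<1,
 \end{cases}
 \qquad J=\Bigl\lfloor\frac1\alpha\log\frac1{\eta\ell}\Bigr\rfloor.
 \label{eq:goal}
\end{equation}
Note that $J$ has order $\ell$ and $e^{-\alpha J}$ has order $\eta\ell$.
Expectations below are conditional on the history at $\rho$ in $\mathcal E$.
Since $Q'$ is continuous and positive, for $\rho+i<\sigma$ we have
\begin{equation}
 c\eta i-C\eta^{1/3}\le q_{\rho+i}-q_\infty\le C\eta i+C\eta^{1/3}.
 \label{eq:q-window}
\end{equation}
Strict convexity in $\beta$ gives $\phi(q_\infty,\alpha/2)<1$ and
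$\partial_\beta\phi(q_\infty,\alpha)>0$. Also $-C\le\partial_q\phi\le-c$ when
$\beta$ ranges over a compact subset of $(0,\infty)$.

\paragraph{Step 1: count deep visits from above.}
An \emph{excursion} is a maximal run of indices $k<\sigma$ with $Z_k\le-z_0$.
Every excursion starts after $\rho$. Put $\beta_i=\alpha-\eta^{1/4}+c'\eta i$ for
$1\le i\le N$. For a small constant $c'$, all $\beta_i$ lie in
$[\alpha/2,2\alpha]$. By \eqref{eq:q-window}, for $\rho+i\le k<\sigma$,
\[
 \phi(q_k,\beta_i)\le1-c\eta^{1/4}+Cc'\eta i-c\eta i+C\eta^{1/3}.
\]
Take $c'\le c/C$. Lemma~\ref{lem:steps}(c) then makes $e^{-\beta_iZ}$ a
supermartingale during an excursion that starts at $\rho+i$. Its initial value is
at most $C$. By the maximal inequality, this excursion reaches $Z\le-j$ with
conditional probability at most $Ce^{-\beta_ij}$.

During any excursion, $\E_ke^{-\alpha\Delta Z_k/2}\le1-c$. For $j\ge z_0$, its
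first state with $Z\le-j$ has $Z\ge-j-\Lambda$. By Markov's inequality, the
probability that $t$ steps later the excursion is still running and $Z\le-j$ is
at most $C(1-c)^t$. An excursion that reaches this depth therefore spends at most
$C$ steps there in expectation. For $M_j=\#\{k<\sigma:Z_k\le-j\}$, we conclude that
\begin{equation}
 \E M_j\le C\sum_{i=1}^Ne^{-\beta_ij}\le\frac{Ce^{-\alpha j}}{\eta j},
 \qquad z_0\le j\le2J.
 \label{eq:occupation}
\end{equation}

\paragraph{Step 2: the upper bound.}
Fix an integer $r\ge1$. By \eqref{eq:occupation},
$\Pr(M_{J+r}>0)\le Ce^{-\alpha r}$. If $M_{J+r}=0$ and $K\le\sigma$, then
\[
 \Sigma\le CN+C\sum_{j=z_0}^{J+r}e^jM_j.
\]
The expectation of the right side is at most
$C\eta^{-1}\sum_{j=1}^{J+r}e^{(1-\alpha)j}/j$. In each of the three cases, this has
the order stated in \eqref{eq:goal}, with a constant depending on $r$. Markov's
inequality and a large choice of $r$ prove the upper bound.

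\paragraph{Step 3: a test function for each depth.}
For $1\le j\le J$, put $\beta=\alpha+1/j$ and
$n_j=\lfloor\eps_1/(\eta j)\rfloor$, and consider the window
$\rho\le k<\rho+n_j$. Choose the constant $\eps_1>0$ small. Then
\eqref{eq:q-window} keeps $q_k$ in a fixed compact subinterval of $(q_*,q_c)$, and
\[
 \phi(q_k,\beta)\ge1+\frac cj-\frac{C\eps_1}j-C\eta^{1/3}\ge1+\frac{c}{2j}.
\]
Whp, all these windows end before $K$ and $\sigma$.

In the window, $Z$ has drift at most $-c$ above a fixed level $z\ge z_0$. Below
$-z$, it has drift at least $c$ and $\E_ke^{-\beta\Delta Z_k}\ge1$. Apply
Lemma~\ref{lem:glue} with $\bar\beta=\alpha+1$. For a small constant $\eps_2>0$,
the function $f_j(y)=\Phi_\beta(y)+\eps_2y$ is decreasing, and $f_j(Z)$ has drift
at least $c$ throughout the window. Indeed, the linear term supplies the drift
below $-z$, and $\Phi_\beta$ supplies it elsewhere.

Set $\Psi_j(y)=f_j(\max\{y,-j-\Lambda\})$. Since $e^{\beta j}=e^{\alpha j+1}$,
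we have, uniformly in $j$,
\begin{equation}
\begin{gathered}
 \Psi_j\le Ce^{\alpha j},\qquad |\Delta\Psi_j(Z_k)|\le Ce^{\alpha j},\qquad
 \Psi_j(Z_\rho)\ge-C\eta^{-1/2},\\
 \E_k\Delta\Psi_j(Z_k)\ge c-Ce^{\alpha j}\,\ind\{Z_k\le-j\}.
\end{gathered}
\label{eq:psi}
\end{equation}
Let $M'_j$ count the indices $k<\sigma$ in the window with $Z_k\le-j$.

\paragraph{Step 4: the lower bound for $\alpha<1$.}
Take $j=J-r$ for fixed $r$. Stop at the first visit to $Z\le-j$, at $\sigma$, or at
the end of the window. Optional stopping in \eqref{eq:psi} gives
\[
 \Pr(M'_j=0,\ \sigma\ge\rho+n_j)
 \le\frac{C(e^{\alpha j}+\eta^{-1/2})}{n_j}\le Ce^{-\alpha r}+o(1).
\]
One such visit before $K$ gives $\Sigma\ge e^{J-r}$. Taking $r$ large proves the
lower bound.

\paragraph{Step 5: the lower bound for $\alpha\ge1$.}
Take $1\le j\le\sqrt\ell$, so that $e^{\alpha j}=\eta^{-o(1)}$. The martingale part
of $\Psi_j(Z)$ over its window has variance at most $Cn_je^{2\alpha j}$. By
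Chebyshev's inequality and a union bound, whp all these martingale parts have
modulus at most $\eta^{-3/4}=o(n_j)$. Summing \eqref{eq:psi} then gives
$M'_j\ge cn_je^{-\alpha j}$ for all these $j$ simultaneously. Since
$\sum_{1\le j\le y}e^j\le2e^y$, whp
\[
 \Sigma\ge\frac12\sum_{j\le\sqrt\ell}e^jM'_j
 \ge\frac c\eta\sum_{j\le\sqrt\ell}\frac{e^{(1-\alpha)j}}j.
\]
This is at least $c/\eta$ for $\alpha>1$, and at least $c\eta^{-1}\log\ell$ for
$\alpha=1$. \qed

\subsection{Proof of Theorem~\ref{thm:critical}}
\label{app:critical}

Here $q_\infty=q_c$ and $V(s)=(v+o(1))(s-s_\infty)^2$ as $s\to s_\infty$. Also
$V(s)\ge c(s-s_\infty)^2$ on bounded intervals.

\paragraph{Step 1: the reserve has Gaussian fluctuations.}
Let $\hat k$ be the first index with $s_k\ge s_\infty-\eta^{1/5}$, and put
\[
 \Xi=\eta^{-1/2}\{w_{\hat k}-V(s_{\hat k})\}.
\]
By \eqref{eq:bulk}, whp $w_k\ge c\eta^{2/5}$ for all $k\le\hat k$, and
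$\hat k<\rho_\eps$. With $DF$ the Jacobian of $F$, let $\chi$ solve the linear
equation
\[
 \chi'=-DF(\vartheta)^\top\chi-(1+\lambda)\nabla q(\vartheta),\qquad
 \chi(s_\infty)=0.
\]
Linearize \eqref{eq:bulk-step} and the recursion for $\err_k$ around
$\vartheta(s_k)$. The terms linear in $\err_k$ cancel by the choice of $\chi$,
leaving
\[
 \Delta\{w_k-V(s_k)+\chi(s_k)^\top\err_k\}
 =\eta\{\bar\xi_k+\chi(s_k)^\top\bar\zeta_k\}
 +o(\eta)|\err_k|+O(\eta^2/w_k).
\]
The $o(\eta)$ term is uniform because $F$ is $C^1$ and $|\err_k|\le\eta^{1/3}$.
Up to $\hat k$, the error terms sum to $o_P(\sqrt\eta)+O_P(\eta^{3/5})$.
Since $\chi(s_{\hat k})\to0$,
\[
 \Xi=\sqrt\eta\sum_{k<\hat k\wedge\sigma}
 \{\bar\xi_k+\chi(s_k)^\top\bar\zeta_k\}+o_P(1).
\]
The law of an active group is continuous in $(a,\theta)$ and extends continuously
to $a=0$. By \eqref{eq:bulk} and Lemma~\ref{lem:solver}, the predictable variance
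of this martingale converges in probability to
\begin{equation}
 \varsigma^2=\int_0^{s_\infty}
 \left[\frac{b(a)}a\Var_{a,\theta}\{\xi+\chi(s)^\top\zeta\mid\text{active}\}
 \right]_{a=1-e^{-V(s)},\ \theta=\vartheta(s)}ds.
 \label{eq:variance}
\end{equation}
The integrand tends to $\lambda/G$ at $s_\infty$, so $\varsigma>0$.

We use the martingale central limit theorem in the following form
\cite[Corollary~3.1]{hall}. If the differences in a martingale array are bounded
by a deterministic sequence tending to zero, and the predictable variances
converge in probability to a constant $\varsigma^2$, then the sums converge in
distribution to $\varsigma\mathcal N$. Hence $\Xi\Rightarrow\varsigma\mathcal N$.

The window $|s_k-s_\infty|\le\eta^{1/5}$ contains $O(\eta^{-4/5})$ steps. Before
$\rho_\eps$, the partial sums of \eqref{eq:bulk-step} over this window are
$O_P(\eta^{3/5})$. Uniformly over $k\le\rho_\eps$ in the window,
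\begin{equation}
 w_k=V(s_k)+\sqrt\eta\,\{\Xi+o_P(1)\}.
 \label{eq:window}
\end{equation}
Fix $\delta\in(0,1)$ and $\eps<\delta/2$.

\paragraph{Step 2: the fast branch.}
On $\{\delta<\Xi<1/\delta\}$, equations \eqref{eq:bulk} and \eqref{eq:window} give
$\rho_\eps=\sigma$, outside an event of vanishing probability. Recovery occurs
after the window, since $q_k<p$ until it ends. Outside the window,
$w_k\ge V(s_k)/2$, so those indices contribute $O(\eta^{-1/5})$ to $\eta H$.
Inside it, $a_k/w_k\to1$. Substituting $s=s_\infty+\eta^{1/4}y$ gives
\[
 \eta^{5/4}H=\int_\R\frac{dy}{\Xi+vy^2}+o_P(1)
 =\frac{\pi}{\sqrt{v\Xi}}+o_P(1).
\]
Since $\max_{k<K}b(a_k)^{-1}=O(\eta^{-1/2})=o(H)$, Lemma~\ref{lem:clock} gives the
same expansion for $\eta^{5/4}T$. In particular, $\eta\log T\to0$ on this branch.

\paragraph{Step 3: the slow branch.}
On $\{-1/\delta<\Xi<-\delta\}$, equation \eqref{eq:window} gives
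\[
 s_{\rho_\eps}=s_\infty-\eta^{1/4}\{y_\eps+o_P(1)\},\qquad
 y_\eps=\sqrt{(\eps-\Xi)/v}.
\]
The steps before $\rho_\eps$ already give
$\eta^{5/4}H\ge\int_{y_\eps}^\infty(\Xi+vy^2)^{-1}dy-o_P(1)$. As $\eps\to0$, this
integral diverges uniformly over the stated range of $\Xi$. By
Lemma~\ref{lem:clock}, $\eta^{5/4}T\to\infty$ in probability on this branch. If
$\Gamma=0$, then \eqref{eq:upper} also gives $\eta\log T\to0$.

\paragraph{Step 4: the slow branch is exponential when $\Gamma>0$.}
Now $q_c<q_*$. Constants in this step may depend on $\delta$ but not on $\eps$.
Put $y_0=\frac13\sqrt{\delta/v}$. Up to an event of vanishing probability, the
branch in Step~3 is contained in
\[
 \{\rho_\eps<\sigma,\ \ 2y_0\eta^{1/4}\le s_\infty-s_{\rho_\eps}\le\eta^{1/5}\}.
\]
Condition on a history at $\rho_\eps$ in this event. For the next
$n=\lfloor y_0\eta^{-3/4}\rfloor$ steps, \eqref{eq:basic} gives
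$\mu(q_k)\le-c\eta^{1/4}$ and $\nu(q_k)\le-c$.

Let $Y=u-\log\eta$, so that $|Y-\log X|\le C$. Choose a large constant $z$. When
$Y_k>z$, Lemma~\ref{lem:steps}(b) gives
\[
 \E_k\Delta Y_k=\frac{\eta h_k\mu(q_k)}{a_k}\le-\frac{c\eta^{1/4}}{X_k},
 \qquad
 \E_k\Delta X_k\le-c\eta^{1/4}+\frac C{X_k}.
\]
When $Y_k<-z$, the drift of $Y$ is at most $-c$. By Lemmas~\ref{lem:steps}(d)
and~\ref{lem:glue}, $\Phi_0(Y)$ has drift at least $c\eta^{1/4}/X_k$ when $Y_k>z$,
and at least $c$ otherwise. Since $\eta^{1/3}=o(\eta^{1/4})$ and $\Delta X$ is
bounded, the process
\[
 \Phi_0(Y_k)-\eta^{1/3}X_k
\]
has drift at least $c\eta^{7/12}$ at all these steps.

This process starts above $-C\ell-\eps\eta^{-1/6}$ and is at most $C\ell$ up to the
first time $\tau$ with $Z_\tau\le-\ell$. Optional stopping gives
\[
 \Pr(\tau\wedge\sigma\ge\rho_\eps+n)
 \le\frac{C\ell+\eps\eta^{-1/6}}{c\eta^{7/12}n}\le C\eps+o(1).
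\]
By Lemmas~\ref{lem:end} and~\ref{lem:sink} and \eqref{eq:upper},
$\eta\log T=\Gamma+o_P(1)$ on the slow branch, outside an event of probability
$C\eps+o(1)$. Let $\eps\to0$ and then $\delta\to0$. The limit law of $\Xi$ has no
atom at zero, so the two branches exhaust the probability. \qed

\subsection{Proofs of Proposition~\ref{prop:as} and
Corollaries~\ref{cor:kl} and~\ref{cor:clip}}
\label{app:consequences}

\paragraph{Almost-sure recovery.}
For the Bernoulli solver, \eqref{eq:update} gives
\[
 \Delta\theta=\frac{\eta\kappa}{G(G-1)}
 \left\{\frac{(1+\lambda)N_RN_W}{q(1-q)}+\frac{N_RN_U}q
 +\frac{\lambda N_WN_U}{1-q}\right\}\ge0.
\]
Call a group \emph{mixed} if $1\le N_U\le G-1$. Only mixed groups move the gate.
Their probability is positive and depends only on $a$, so infinitely many occur
almost surely. Each raises $\theta$ by at least
$\delta=\eta\kappa\min\{1,\lambda\}/G$. Hence $q\to1$.

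Given the current state, the attempt pattern is independent of the correctness of
the responses. The $k$th mixed group therefore contains a wrong answer with
probability at most $Ge^{-\theta_0-(k-1)\delta}$. By the Borel--Cantelli lemma,
only finitely many do. By \eqref{eq:xi}, every other mixed group raises $u$ by at
least $\min\{c_+,4\eta/G\}$. Hence $a\to1$. \qed

\paragraph{The KL criterion.}
By Theorems~\ref{thm:main} and~\ref{thm:critical}, $\eta\log T$ has a positive
constant limit exactly when $m<0$ and $q_\infty<q_*$. Equivalently, $V$ has a zero
before $Q$ reaches $\bar q$. Since $V$ decreases strictly while $Q<q_c$, this means
that $q_0<\bar q$ and $V(Q^{-1}(\bar q))<0$. Identity \eqref{eq:kl-integral} with
$y=q_c$ turns this condition into \eqref{eq:new-boundary}. With $y=q_*$, it
evaluates \eqref{eq:gamma}. \qed

\paragraph{The clip ratio.}
The ratio condition is equivalent to $q_*\le q_0$. It implies $\Gamma=0$ whenever
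$m\le0$, so \eqref{eq:upper} and Theorem~\ref{thm:main}(i) give $\eta\log T\to0$.
Conversely, suppose $q_0<\min\{q_c,q_*\}$. For small $a_0$ we have $m<0$, and
$s_\infty\to0$ as $a_0\to0$. Thus $q_\infty<q_*$ for small $a_0$, and
Theorem~\ref{thm:main}(iii) gives a positive limit.

Finally, if $\phi(q_0,1)\le1$ and $m<0$, then $q_\infty>q_0$ gives
$\phi(q_\infty,1)<1$. Convexity in $\beta$ implies $q_\infty>q_*$ and $\alpha>1$,
so Theorem~\ref{thm:main}(ii) applies. \qed

\end{document}
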